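# Minimax Rates for Model Based V-Adjusted Variable Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

The importance of a binary variable for a bounded outcome is often adjusted for all covariates $W=(V,U)$ but reported as a function of $V$ alone. As a remedy for the curse of dimensionality, van der Laan (2005) proposed a parametric model for this $V$-adjusted variable importance. We determine how much the model helps under positivity when the covariate distribution is unknown and $U$ has a fixed number $r\ge2$ of levels.

1) Let $V$ have a density on $[0,1]^d$ that is bounded above, let $P(U=u\mid V)$ be bounded away from zero, and let the regression and the propensity score be Hölder of order $s\le1$. For a polynomial model with an intercept, the minimax error is of exact order $n^{-1/2}+n^{-2s(r+1)/(4s+rd)}$.

2) Let $V$ take $K$ values, with $K$ a fixed power of $n$, and let $W$ have an arbitrary distribution. For a constant model, the minimax error is of exact order $\min\{1,\,n^{-1/2}+n^{-1/(2r)}[(K/n)^{1-1/r}+K/n]\}$.

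Thus leaving one binary covariate out of $V$ can cost a power of $n$. If $U$ is continuous, with the density and Hölder conditions imposed on $W$, a constant model does not improve the nonparametric exponent at all.

# 1 Introduction

An investigator who measures the effect of a variable usually has two lists of covariates. The first contains everything that must be adjusted for. The second, shorter list contains the covariates in terms of which the effect is to be described. A model for the effect given the shorter list is attractive because it says nothing about how the remaining covariates modify the effect. In this article we compute the statistical price of that freedom.

We observe $n$ i.i.d. copies of $O=(W,A,Y)\sim P$, where $A\in\{0,1\}$, $|Y|\le1$ and $W=(V,U)$. Write
$$\theta(a,W)=E(Y\mid A=a,W),\qquad \Pi(a\mid W)=P(A=a\mid W),\qquad \tau(W)=\theta(1,W)-\theta(0,W).$$
We always assume positivity: $\Pi(a\mid W)\ge\delta$ for a fixed $\delta\in(0,1/2)$. In the terminology of van der Laan (2005), $\tau(W)$ is the $W$-adjusted variable importance, $E(\tau(W)\mid V)$ is the $V$-adjusted importance, and $E\tau(W)$ is the marginal importance. Section 5.4 of that article studies the model
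$$E(\tau(W)\mid V)=m(V\mid\beta).\tag{1}$$
Under the usual causal assumptions, (1) is a semiparametric version of a marginal structural model (Robins (2000)).

The double robust estimators of van der Laan (2005) are root-$n$ consistent when their nuisance estimators are accurate enough. To find out how far they can be improved otherwise, we study the minimax error
$$R_n(\mathcal M)=\inf_{\beta_n}\sup_{P\in\mathcal M}E_P\|\beta_n-\beta(P)\|$$
over classes $\mathcal M$ of distributions satisfying (1).

Earlier work describes the two extreme cases. Suppose first that $W$ is $d$-dimensional and the nuisance functions have smoothness $s<d/4$. Robins et al. (2008, 2009) obtained the rate $n^{-4s/(4s+d)}$ for functionals such as $E\tau(W)$ when the covariate density is smooth enough. The rate they conjectured for rougher densities tends to $n^{-2s/d}$, up to a logarithm. For $s<1$ they also showed that close pairs of observations estimate a constant conditional variance at the faster rate, with no smoothness of the density. The same device works for a constant $\tau(W)$. Shen et al. (2020) and Aronow and Lopatto (2026) developed the variance problem further. Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026) studied a smooth $\tau(W)$.

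Suppose next that $W$ takes $K$ values. Zeng et al. (2024) proved that the minimax error for a constant $\tau(W)$ is of order $n^{-1/2}+\sqrt K/n$. Without a model it is of order $n^{-1/2}+K/(n\log n)$. The latter lower bound is theirs, and the matching upper bound is in Tan and Syrgkanis (2026).

In all of this work the structural assumption, if there is one, is conditional on the whole of $W$. To our knowledge, the minimax rates under (1), with $V$ a proper part of $W$, have not been determined outside the root-$n$ regime.

## 1.1 An example: one binary covariate left out of V.

Let $V$ be discrete and $m(V\mid\beta)=\beta$. Within a stratum $V=v$, put $p_{au}=P(V=v,U=u,A=a)$ and $y_{au}=p_{au}\theta(a,v,u)$. Then (1) reads
$$\sum_u(p_{0u}+p_{1u})\Big(\frac{y_{1u}}{p_{1u}}-\frac{y_{0u}}{p_{0u}}-\beta\Big)=0.$$
If $U$ has one level, the first factor cancels. Clearing denominators leaves a quadratic equation, which pairs of observations estimate without bias. If $U$ has two levels, nothing cancels and the equation has degree five. Our lower bounds show that these denominators cannot be avoided.

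The table gives the consequences for binary $U$ and a constant model. The first row is under the conditions of Theorem 1, with $s\le1$ and $s<d/4$.

| | $\tau(W)$ constant | Model (1) | No model |
|---|---|---|---|
| Continuous $V$: minimax error | $n^{-4s/(4s+d)}$ | $n^{-3s/(2s+d)}$ | $n^{-2s/d+o(1)}$ |
| Discrete $V$: largest $K$ with root-$n$ error | $n$ | $n^{1/2+o(1)}$ | $\sqrt n\log n$ |
| Discrete $V$: condition for uniform consistency | $K=o(n^2)$ | $K=o(n^{5/4})$ | $K=o(n\log n)$ |

The middle column is new. The outer entries are the rates recalled above. Those in the first row are sharp for our classes by Section 3.1 (with one level) and Section 5.1.

## 1.2 Summary and organization of article.

In Section 2 we prove a lower bound for stratified models defined by a rational equation. In Section 3 we apply it to continuous $V$ and attain it with matched sets of $r+1$ observations. In Section 4 we treat discrete $V$. There the least favorable distributions make most levels of $U$ rare, and the optimal estimator chooses from the data how many levels to match on. Section 5 treats continuous $U$.

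Throughout, $n$ is large. The positive constants $c,C$ depend only on the fixed parameters of the class, and never on $n$, $K$ or $P$. A *Poisson sample* is an i.i.d. sample of independent Poisson size. Our estimators use several independent Poisson samples of total expected size at most $n/2$. These can be cut out of the data except on an event of probability at most $e^{-cn}$, on which we report zero.

# 2 Stratified models: a lower bound from the denominator.

We use moment matching, as in Lepski et al. (1999) and Wu and Yang (2016). Here both priors must satisfy (1) exactly in every stratum. The moments that can be matched under such a constraint are described by the standard monomials of commutative algebra (Cox et al. (2015)).

Let $\Xi\subset\mathbb R^q$ be a compact box with nonempty interior. Let $g_*=F/G$, where $F$ and $G$ are coprime polynomials and $G$ has no zero on $\Xi$. Let $\xi^\gamma$ be the lexicographically leading monomial of $G$. Call a monomial in $\zeta=(t,\xi)\in\mathbb R\times\Xi$ *free* if it is not divisible by $t\xi^\gamma$.

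**Result 1** *For every integer $L$ there are $b_0>0$ and points $\xi^1,\dots,\xi^J\in\Xi$ with the following property. For each function $g$ with $\sup_\Xi|g-g_*|\le b_0$ there is a distribution $Q_g$ on the points $(g(\xi^j),\xi^j)$, with all masses at least $1/(2J)$, such that the expectations of the free monomials of degree at most $L$ do not depend on $g$.*

**Proof.** The free monomials are linearly independent on the graph of $g_*$. Otherwise some combination $\sum_{l=0}^m t^lP_l(\xi)$ of them, with $P_m\ne0$, vanishes there. Since $\Xi$ has interior, $m\ge1$ and $\sum_lF^lG^{m-l}P_l=0$ as a polynomial. Hence $G$ divides $F^mP_m$, and therefore divides $P_m$. The leading monomial of $P_m$ is then divisible by $\xi^\gamma$, so its product with $t^m$ is not free. This is a contradiction.

Let $J$ be the number of free monomials of degree at most $L$. Let $E_g$ be the $J\times J$ matrix whose $j$-th column evaluates them at $(g(\xi^j),\xi^j)$. By independence we can choose the points so that $E_{g_*}$ is invertible. Give $Q_g$ the vector of masses $E_g^{-1}E_{g_*}\mathbf 1/J$. For small $b_0$ this vector is well defined and its entries are at least $1/(2J)$. They sum to one because the constant monomial is free. $\square$

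Now consider $K$ strata and a finite set of outcomes $o$. Let $\nu_o(\zeta)$ be affine functions that are positive on a fixed compact box $\mathcal X\subset\mathbb R\times\Xi$. An assignment of a point $\zeta^k\in\mathcal X$ to each stratum $k$ defines a distribution in which $(k,o)$ has probability proportional to $\nu_o(\zeta^k)$. An observation may have further components, provided their conditional law given $(k,o)$ does not depend on the assignment.

Give coordinate $\zeta_i$ a *weight* $w_i\in(0,1]$, and give the monomial $\zeta^\alpha$ the weight $w^\alpha=\prod_iw_i^{\alpha_i}$. Let $w_*$ be the weight of $t\xi^\gamma$ and let $\bar w=\max_iw_i$.

**Result 2** *Fix $g_*,\mathcal X,L$ and $C_1$. Let $g_0,g_1$ be within $b_0$ of $g_*$, with graphs in $\mathcal X$. Assume the following.*

1. *On $\mathcal X$, $\sum_o\nu_o\ge2n/K$ and $\sum_o(\partial\nu_o/\partial\zeta_i)^2/\nu_o\le C_1w_i$ for every $i$.*
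2. *For $j=0,1$, every assignment of points on the graph of $g_j$ defines a $P\in\mathcal M$ with $\beta(P)=\beta^j$.*
3. *$K(w_*+\bar w^{L+1})\le C_1$.*

*Then $R_n(\mathcal M)\ge c\|\beta^1-\beta^0\|$. Here $g_0,g_1,\nu,w$ and $K$ may depend on $n$.*

**Proof.** Let $p_\zeta$ be the joint mass function of independent Poisson counts with means $\nu_o(\zeta)$, and let $\bar p_j=\int p_\zeta\,dQ_{g_j}$. Fix an atom $\bar\zeta$ of $Q_{g_0}$, so that $\bar p_0\ge p_{\bar\zeta}/(2J)$. Let $\Gamma$ be the matrix with entries $(\partial\nu_o/\partial\zeta_i)/\sqrt{\nu_o(\bar\zeta)}$. Summing the Poisson series gives
$$\sum p_\zeta\,p_{\zeta'}/p_{\bar\zeta}=\exp\langle\Gamma(\zeta-\bar\zeta),\Gamma(\zeta'-\bar\zeta)\rangle .$$
Therefore
$$\chi^2(\bar p_1,\bar p_0)\le2J\sum_{l\ge0}\frac1{l!}\Big\|\int\{\Gamma(\zeta-\bar\zeta)\}^{\otimes l}\,d(Q_{g_1}-Q_{g_0})\Big\|^2 .$$

Expand the tensor power along the columns of $\Gamma$ into $(q+1)^l$ terms. A term containing $(\zeta-\bar\zeta)^\alpha$ has norm at most $C^lw^{\alpha/2}$. Its integral vanishes if $\zeta^\alpha$ is free and $l\le L$, because divisors of free monomials are free. In all other cases $w^\alpha\le w_*+\bar w^{L+1}$. Hence $\chi^2(\bar p_1,\bar p_0)\le C/K$.

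Draw the parameters of the strata independently from $Q_{g_j}$ and observe all the Poisson counts. The two resulting laws have Kullback–Leibler divergence at most $C$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $e^{-C}/2$.

With probability at least $1-e^{-cn}$ the total count is at least $n$. Given the parameters, $n$ of the points chosen at random are then an i.i.d. sample from the corresponding $P$. Apply an estimator to them and select the nearer of $\beta^0$ and $\beta^1$. This test errs only if the estimator errs by at least $\|\beta^1-\beta^0\|/2$, which proves the result. $\square$

In every class below we also have $R_n\ge cn^{-1/2}$. To see this, take $W$ uniform, $A$ an independent fair coin and $Y=\pm1$ with conditional mean $bA$, and compare $b=0$ with $b=n^{-1/2}$.

# 3 Continuous V, discrete U, model based variable importance.

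Fix $r\ge2$, $d\ge1$, $s\in(0,1]$, $\delta\in(0,1/r)$, $\bar f>1$ and $C_0>0$. Let $\phi$ be a fixed vector of linearly independent polynomials with first component 1. The class $\mathcal C$ consists of the distributions satisfying positivity and the following conditions.

* $V$ has a Lebesgue density on $[0,1]^d$ bounded by $\bar f$.
* $U\in\{1,\dots,r\}$, and $P(U=u\mid V)\ge\delta$ for each $u$.
* Each function $f=\theta(a,\cdot,u)$ or $f=\Pi(a\mid\cdot,u)$ satisfies $|f(v)-f(v')|\le C_0\|v-v'\|_\infty^s$.
* Model (1) holds with $m(V\mid\beta)=\beta^\top\phi(V)$ and $\|\beta\|\le2$.

No smoothness is imposed on the density of $V$ or on $P(U=u\mid V)$.

**Theorem 1** *For this class,*
$$R_n(\mathcal C)\asymp n^{-1/2}+n^{-2s(r+1)/(4s+rd)}.$$

For comparison, nuisance estimators converging at the usual rate $n^{-s/(2s+d)}$ bound the remainder of the double robust estimator by $n^{-2s/(2s+d)}$. That bound gives root-$n$ error for $s\ge d/2$, whereas the true threshold is $d/4$. Below the threshold, the exponent in Theorem 1 decreases strictly in $r$, from $4s/(4s+d)$ at $r=1$ toward $2s/d$.

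The class shrinks as $s$ increases, so in the proof we may assume $s\le d/4$. Choose a negative integer power of two $h\asymp n^{-(r+1)/(4s+rd)}$ such that $\lambda=nh^d\le1$. Put
$$\rho=h^{2s},\qquad N=n\lambda^r\asymp\rho^{-2}.$$
We must show that $R_n(\mathcal C)\asymp\rho$. Partition $[0,1]^d$ into $K=h^{-d}$ cubes of side $h$, called *cells*.

## 3.1 Lower bound.

Only $s<d/4$ needs an argument. Choose $\omega\in(0,1)$ with $(1+\omega)(1-\omega)^{-d}\le\bar f$ and $r(1+\omega)\delta\le1$. The strata are the cells. Given its cell and $(U,A,Y)$, let $V$ be uniform on the concentric cube of side $(1-\omega)h$. Designs with such gaps were used by Shen et al. (2020) and Kennedy et al. (2024).

Let $\varepsilon=c_1h^s$ and $\xi=(f_u,x_u,z_u)_{u\le r}\in\Xi=[1,1+\omega]^{3r}$. Put $t_1=t$, and $t_u=0$ for $u\ge2$. For $y=\pm1$ define
$$\nu_{u,a,y}=\frac\lambda2\Big\{f_u+\varepsilon x_u(2a-1)+\varepsilon z_uy+\varepsilon^2t_u(2a-1)y\Big\}.$$
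For $t$ in a fixed bounded interval these are positive, and their sum is at least $2\lambda=2n/K$. On the inner cube,
$$\Pi(1\mid V,u)=\frac12+\frac{\varepsilon x_u}{2f_u},\qquad \theta(a,V,u)=\frac{\varepsilon z_u+\varepsilon^2t_u(2a-1)}{f_u+\varepsilon x_u(2a-1)},\qquad \tau(V,u)=2\varepsilon^2\,\frac{f_ut_u-x_uz_u}{f_u^2-\varepsilon^2x_u^2}.$$

Extend $\Pi-1/2$ and $\theta$ to the cell by multiplying by a $2/(\omega h)$-Lipschitz cutoff that equals one on the inner cube and zero on the boundary of the cell. The resulting functions are bounded by $C\varepsilon$ and are $C\varepsilon/h$-Lipschitz. They therefore satisfy the Hölder condition if $c_1$ is small. The conditions on the law of $W$ hold by the choice of $\omega$.

Model (1) holds with $\beta=(2b\varepsilon^2,0,\dots,0)$ exactly when, in every cell,
$$\sum_uf_u\,\frac{f_ut_u-x_uz_u}{f_u^2-\varepsilon^2x_u^2}=b\sum_uf_u.\tag{2}$$
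Solve (2) for $t$. As $(b,\varepsilon)\to0$, the solution converges uniformly on $\Xi$ to
$$g_*(\xi)=\sum_ux_uz_u/f_u,$$
whose denominator in lowest terms is $G=f_1\cdots f_r$.

Condition 1 of Result 2 holds with weight $\lambda$ for $f_u$, weight $\lambda\varepsilon^2$ for $x_u$ and $z_u$, and weight $\lambda\varepsilon^4$ for $t$. Thus
$$Kw_*=K\lambda^{r+1}\varepsilon^4=N\varepsilon^4\le C.$$
Since $\bar w=\lambda\asymp n^{-(d-4s)/(4s+rd)}$, a fixed $L$ gives $K\bar w^{L+1}\le1$. Let $g_0$ and $g_1$ solve (2) for $b=0$ and for a small fixed $b>0$. Result 2 gives $R_n(\mathcal C)\ge c\varepsilon^2\asymp\rho$.

## 3.2 An estimator based on matched sets.

Take three Poisson samples of expected size $n'=n/6$, called the index, matching and pilot samples. Group the cells into dyadic *blocks* of side $H$, where $H^d\asymp(\log n)^2/n$. Put $M=\lfloor\delta n'H^d/24\rfloor\asymp(\log n)^2$.

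Retain a cell if, for every level $u$, the cell contains a matching observation with $U=u$ and its block contains at least $3M$ pilot observations with $U=u$. Let $\mathcal S$ be the set of retained cells.

It is essential to require all $r$ levels. Retention of an index observation is then unrelated to its own value of $U$, given $V$, so (1) remains valid among those retained. Retaining just the observations that have a partner at their own level would distort the law of $U$ given $V$.

For each block and level, split the first $3M$ pilot observations into three groups of size $M$. For each $a$, let $\theta_n$ be the mean outcome among those with $A=a$ in the first group, or zero if there are none. Let
$$\kappa_n=\frac{M+1}{1+\#\{A=a\text{ in the second group}\}},$$
and define $\kappa_n'$ likewise from the third group. Both estimate $1/\Pi$.

For an index observation $O$ in a retained cell, let $O'$ be the first matching observation with the same cell and level. Using the pilot estimates for that block, level and $a$, put
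$$D_a=\theta_n+I(A=a)(Y-\theta_n)\{\kappa_n+\kappa_n'-\kappa_n\kappa_n'I(A'=a)\},\qquad D=D_1-D_0.$$
This is the imputed outcome of van der Laan (2005), with a second order correction of the kind introduced by Robins et al. (2008). The use of separate pilot groups follows Newey and Robins (2018).

Let $v_k$ be the center of cell $k$, and let $k(i)$ be the cell of observation $i$. With sums over the retained index observations, solve
$$B_n\beta=\sum_i\phi(v_{k(i)})D(O_i,O_i'),\qquad B_n=\sum_i\phi(v_{k(i)})\phi(V_i)^\top .$$
The estimator $\beta_n$ is the projection of the solution onto the ball of radius 2, or zero if $B_n$ is singular.

## 3.3 Asymptotic properties.

Before projection, the error is $B_n^{-1}Z$, where
$$Z=\sum_i\phi(v_{k(i)})\{D(O_i,O_i')-\beta^\top\phi(V_i)\}.$$
Let $p_{ku}=P(V\in k,U=u)$ and $p_k=\sum_up_{ku}$. The density bound gives
$$n'p_k\le C\lambda,\qquad P(k\in\mathcal S)\le C\lambda^r,\qquad \lambda E|\mathcal S|\le CN.\tag{3}$$
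There are at most $Cn/M$ blocks, and each has at most $CM/\lambda$ cells.

**The conditional mean of $Z$.** Put $\pi_{kua}=P(A=a\mid V\in k,U=u)$ and $\theta_{kua}=E(Y\mid V\in k,U=u,A=a)$. The difference between $\theta_{kua}$ and $E(\theta(a,W)\mid V\in k,U=u)$ equals
$$\mathrm{Cov}\{\Pi(a\mid W),\theta(a,W)\mid V\in k,U=u\}/\pi_{kua}=O(h^{2s}).$$
Hence (1) implies
$$\sum_up_{ku}(\theta_{ku1}-\theta_{ku0})=E\{I(V\in k)\beta^\top\phi(V)\}+O(p_kh^{2s}).$$

Let $\mathcal F$ be generated by the matching counts per cell and level and the pilot counts per block and level. It determines $\mathcal S$. Let $\mathcal F'$ also contain the whole pilot sample. Given $\mathcal F'$, the mean of $D_a$ at cell $k$ and level $u$ is $\theta_{kua}-\Delta_{kua}$, where
$$\Delta_{kua}=(\theta_{kua}-\theta_n)(1-\pi_{kua}\kappa_n)(1-\pi_{kua}\kappa_n').$$
Consequently, with nonrandom $O$-terms,
$$E(Z\mid\mathcal F')=n'\sum_{k\in\mathcal S}\phi(v_k)\Big\{O(p_kh^{2s})-\sum_up_{ku}(\Delta_{ku1}-\Delta_{ku0})\Big\}.\tag{4}$$

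Let $\bar\pi$ and $\bar\theta$ be the block versions of $\pi_{kua}$ and $\theta_{kua}$. They differ from the cell versions by $O(H^s)$. Given $\mathcal F$, the three pilot estimates are independent, and binomial calculations give
$$E\theta_n=\bar\theta\{1-(1-\bar\pi)^M\},\qquad E\kappa_n=\frac{1-(1-\bar\pi)^{M+1}}{\bar\pi},\qquad E(\theta_n-\bar\theta)^2\le\frac CM,\qquad E\kappa_n^2\le\frac2{\bar\pi^2}.$$
Since $(1-\delta)^M\le CH^s$ and $H^{2s}\le C/M$, it follows that
$$|E(\Delta_{kua}\mid\mathcal F)|\le CH^{3s},\qquad E(\Delta_{kua}^2\mid\mathcal F)\le C/M.\tag{5}$$
Moreover $H^{3s}=o(\rho)$, because $3/d>2(r+1)/(4s+rd)$ for $r\ge2$. Thus (3)–(5) give $E\|E(Z\mid\mathcal F)\|\le CN\rho$.

**The fluctuation of $Z$.** Given $\mathcal F$, the blocks contribute independently to (4). Cauchy–Schwarz within each block, together with (5), gives
$$E\|E(Z\mid\mathcal F')-E(Z\mid\mathcal F)\|^2\le C\,\frac M\lambda\cdot\frac{\lambda^2}M\,E|\mathcal S|\le CN.$$
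Given $\mathcal F'$, the cells contribute independently to $Z$. The index count of a cell is independent of $\mathcal F'$ and has second moment at most $C\lambda$. Also $|D_a|\le2(1+\kappa_n)(1+\kappa_n')$, which has bounded second moment given $\mathcal F$. Hence
$$E\|Z-E(Z\mid\mathcal F')\|^2\le C\lambda E|\mathcal S|\le CN.$$
Altogether,
$$E\|Z\|\le C(N\rho+\sqrt N)\le CN\rho.\tag{6}$$

**The matrix $B_n$.** Call a cell good if $p_k\ge h^d/4$ and its block has probability at least $H^d/4$. The good cells have total probability at least $1/2$, and hence total volume at least $1/(2\bar f)$. For a good cell, the expected pilot count at each level of its block is at least $6M$, and the expected matching count at each level of the cell is at least $c\lambda$. So $P(k\in\mathcal S)\ge c\lambda^r$.

A nonzero polynomial vanishes only on a null set. By compactness there is therefore a $c>0$ such that $\{v\in[0,1]^d:|e^\top\phi(v)|\le c\}$ has volume at most $1/(4\bar f)$ for every unit vector $e$. Since $\phi$ is Lipschitz,
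$$e^\top(EB_n)e\ge cN\int_{\text{good cells}}(e^\top\phi)^2\,dv-CNh\ge c'N.$$

The blocks contribute independently to $B_n$. The norm of a block's contribution is at most $C$ times the number of its index observations lying in cells where the matching sample has all $r$ levels. This number is a sum of at most $CM/\lambda$ independent terms, each with first and second moments at most $C\lambda^{r+1}$. Therefore
$$E\|B_n-EB_n\|^2\le C\frac nM(M\lambda^r+M^2\lambda^{2r})=C(N+N^2M/n).$$
By Chebyshev's inequality, $\|B_n^{-1}\|\le C/N$ outside an event of probability at most $C(1/N+M/n)\le C\rho$. On that event the error is at most 4. With (6), this gives $E\|\beta_n-\beta\|\le C\rho$ and proves Theorem 1. $\square$

# 4 Discrete V, arbitrary covariate distribution, constant variable importance.

Fix $r\ge2$ and $\delta\in(0,1/2)$. Let $\mathcal D_K$ consist of the distributions with $V\in\{1,\dots,K\}$ and $U\in\{1,\dots,r\}$ that satisfy positivity and $E(\tau(W)\mid V)=\beta$. The law of $W$ is unrestricted, so strata may have very different sizes and levels may be rare or absent. In this section put
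$$\lambda=n/K,\qquad\Lambda=\max(1,\lambda),\qquad\rho=n^{-1/(2r)}\max\{(K/n)^{1-1/r},\,K/n\}.$$
Equivalently, $\rho$ solves
$$n\min(1,\lambda)^{2r}(\rho\Lambda)^{2r-2}=\rho^{-2}.\tag{7}$$

**Theorem 2** *For every $K$,*
$$R_n(\mathcal D_K)\le C\min\{1,\,n^{-1/2}+\rho\}.$$
*For each $\eta>0$ there is a $c_\eta>0$ such that*
$$R_n(\mathcal D_K)\ge c_\eta\min\{1,\,n^{-1/2}+\rho\}$$
*for all $K$ outside the intervals $(n^{1/2},n^{1/2+\eta})$ and $(n,n^{1+\eta})$.*

The bounds match whenever $K$ is the integer part of a fixed power of $n$. They also show that uniform consistency is possible if and only if $K=o(n^{1+1/(2r)})$. Root-$n$ error is possible for $K\le\sqrt n$ and impossible for $K\ge n^{1/2+\eta}$. So the model improves the slow rates by a power of $n$, but it does not extend the root-$n$ range by any power of $n$.

## 4.1 Lower bound.

For $K\le\sqrt n$ we have $\rho\le n^{-1/2}$, and the two-point bound suffices. Since $R_n(\mathcal D_K)$ is nondecreasing in $K$, we may assume $K\le n^{1+1/(2r)}$, so that $\rho\le1$.

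Each stratum will have one common level with an effect of order $\rho$, and $r-1$ levels of relative frequency of order $\rho$ with effects of order one. For $y=\pm1$ let
$$\nu_{1,a,y}=\lambda(f_{a1}+\rho z_{a1}y),\qquad\nu_{u,a,y}=\lambda\rho(f_{au}+z_{au}y)\quad(u\ge2).$$
Put $t=z_{11}\in[-1/2,1/2]$. The other variables form $\xi$, with $f_{au}\in[1,1+\omega]$ and $|z_{au}|\le\omega$. For small $\omega$ the means are positive, their sum is at least $4\lambda$, and $\Pi\ge\delta$.

Write $f_u=f_{0u}+f_{1u}$. The model holds with $\beta=b\rho$ exactly when, in every stratum,
$$\sum_{u=1}^rf_u\Big(\frac{z_{1u}}{f_{1u}}-\frac{z_{0u}}{f_{0u}}\Big)=b\Big(f_1+\rho\sum_{u\ge2}f_u\Big).$$
The solution for $t$ is within $C|b|$ of
$$g_*(\xi)=\frac{f_{11}}{f_{01}}z_{01}-\frac{f_{11}}{f_1}\sum_{u\ge2}f_u\Big(\frac{z_{1u}}{f_{1u}}-\frac{z_{0u}}{f_{0u}}\Big),$$
and it lies in $[-1/2,1/2]$ for small $\omega$ and $b$. Condition 1 of Result 2 holds with the following weights:

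* $\lambda\rho^2$ for $t$ and $z_{01}$;
* $\lambda$ for $f_{01}$ and $f_{11}$;
* $\lambda\rho$ for the variables with $u\ge2$.

Suppose $K\ge n^{1+\eta}$. Because $g_*$ is linear in the $z$'s, its denominator is the least common denominator of their coefficients:
$$G=f_{01}(f_{01}+f_{11})\prod_{u\ge2}f_{0u}f_{1u}.$$
By (7), $Kw_*=K\cdot\lambda\rho^2\cdot\lambda^2(\lambda\rho)^{2r-2}=1$. Also $\bar w=\lambda\le n^{-\eta}$.

Suppose instead $n^{1/2+\eta}\le K\le n$. Fix $f_{01}=f_{11}=1$ and $z_{01}=0$, and delete these variables from $\xi$. Now $G=\prod_{u\ge2}f_{0u}f_{1u}$. By (7), $Kw_*=K\cdot\lambda\rho^2(\lambda\rho)^{2r-2}=1$. Also $\bar w=\lambda\rho=(n/K^2)^{1/(2r)}\le n^{-\eta/r}$.

In both cases an $L$ depending only on $r$ and $\eta$ gives $K\bar w^{L+1}\le1$. Result 2, with $b=0$ and a small fixed $b>0$, yields $R_n(\mathcal D_K)\ge c_\eta\rho$.

## 4.2 Data adaptive choice of the number of matched levels.

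By adding empty strata we may assume $K\ge\sqrt n$. We may also assume $\rho\le1$, since otherwise the upper bound is trivial. Then $\rho\Lambda\le1$.

Take index and matching Poisson samples of expected size $n'=n/(4r)$. Take also $2(r-1)$ *screening* Poisson samples, each of expected size $n'/\Lambda$. Call $(v,u)$ *complete* if the matching sample contains both values of $A$ there. Let $\tau_n(v,u)$ be the difference of the two arm means in the matching sample if $(v,u)$ is complete, and zero otherwise.

For $j=1,\dots,r$, let $\mathcal S_j$ be the set of strata that have at least $j$ complete levels and occur in each of the first $2(r-j)$ screening samples. Thus each level we stop requiring is replaced by two screening observations. This makes the sets $\mathcal S_j$ comparable when strata have unequal sizes.

Let $N_j$ count the index observations with $V\in\mathcal S_j$, and let $N_j^-$ count those among them whose $(V,U)$ is incomplete. Define
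$$\beta_{nj}=\frac1{N_j}\sum_{i:V_i\in\mathcal S_j}\tau_n(W_i),\qquad e_j=\frac{N_j^-}{N_j}+\frac1{\sqrt{N_j}},$$
with $\beta_{nj}=0$ and $e_j=2$ if $N_j=0$. The estimator $\beta_n$ is the $\beta_{nj}$ with the smallest $e_j$.

## 4.3 Asymptotic properties.

Let $\mu_{vu}=n'P(V=v,U=u)$ and $\mu_v=\sum_u\mu_{vu}$. Put
$$X_j=\sum_{v\in\mathcal S_j}\mu_v,\qquad X_j^-=\sum_{v\in\mathcal S_j}\ \sum_{u:(v,u)\text{ incomplete}}\mu_{vu}.$$
Let $\mathcal F$ record the screening samples and which triples $(v,u,a)$ occur in the matching sample. Given $\mathcal F$, the counts $N_j$ and $N_j^-$ are Poisson with means $X_j$ and $X_j^-$.

**Result 3** *For every $j$, on the event $X_j>0$,*
$$E(|\beta_n-\beta|\mid\mathcal F)\le C\big(X_j^-/X_j+X_j^{-1/2}\big).$$

**Proof.** All expectations in this proof are conditional on $\mathcal F$. Let
$$Z_j=\sum_{i:V_i\in\mathcal S_j}\{\tau(W_i)-\beta\}+\sum_{i:V_i\in\mathcal S_j,\ W_i\text{ complete}}\{\tau_n(W_i)-\tau(W_i)\}.$$
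The first sum is compound Poisson. It has mean zero by (1) and variance at most $16X_j$.

For a Poisson variable $T$ with mean $\mu$, we have $E(1/T\mid T>0)\le2E\{1/(T+1)\}\le2/\mu$. So at complete $(v,u)$ the errors $\tau_n-\tau$ are independent and centered, with variance at most $C\min(1,1/\mu_{vu})$. Each is multiplied by an independent count with second moment $\mu_{vu}+\mu_{vu}^2$. Hence $EZ_j^2\le CX_j$.

We also have $|Z_j|\le4N_j$, $e_j\le2$ and $P(N_j<X_j/2)\le4/X_j$. Splitting on the last event, with $0/0=0$, gives
$$E(Z_j^2/N_j)\le C,\qquad Ee_j^2\le C\{(X_j^-/X_j)^2+1/X_j\}.$$
Finally, $|\beta_{nj}-\beta|\le(2+|Z_j|/\sqrt{N_j})\,e_j$ for every $j$, so
$$|\beta_n-\beta|\le\Big(2+\max_l|Z_l|/\sqrt{N_l}\Big)e_j .$$
Cauchy–Schwarz completes the proof. $\square$

It remains to find one good value of $j$. The next result says that if incomplete levels carry much mass in $\mathcal S_j$, then $\mathcal S_{j+1}$ cannot be small. Put $\sigma_v=1-e^{-\mu_v/\Lambda}$, so that $\Lambda\sigma_v\le\min(\Lambda,\mu_v)$. Define
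$$M_1=EX_1,\qquad M_j=\Lambda\sum_v\sigma_vP(v\in\mathcal S_j)\quad(2\le j\le r),\qquad M_{r+1}=0.$$

**Result 4** *For $j=1,\dots,r$,*
$$EX_j^-\le\frac C\Lambda\sqrt{M_jM_{j+1}},\qquad P(X_j<M_j/2)\le\frac{C\Lambda}{M_j}.$$
*Moreover, $M_1\ge cn\min(1,\lambda)^{2r}$.*

**Proof.** Let $q_{vj}$ be the probability that stratum $v$ has at least $j$ complete levels. Then $P(v\in\mathcal S_j)=\sigma_v^{2(r-j)}q_{vj}$. The levels are complete independently, with probabilities $o_{vu}$ satisfying
$$o_{vu}\ge c\min(1,\mu_{vu})^2,\qquad1-o_{vu}\le2e^{-\delta\mu_{vu}}.$$
In particular, $\mu_{vu}(1-o_{vu})\le C\sqrt{o_{vu}}$.

The first inequality is trivial for $j=r$, since $X_r^-=0$. For $j<r$, let $q$ be the probability that at least $j$ levels other than $u$ are complete in stratum $v$. Then $q\le q_{vj}$ and $o_{vu}q\le q_{v,j+1}$. The contribution of $(v,u)$ to $EX_j^-$ is
$$\sigma_v^{2(r-j)}\mu_{vu}(1-o_{vu})\,q\le C\sigma_v^{2(r-j)}\sqrt{q_{vj}q_{v,j+1}}=C\sqrt{\sigma_vP(v\in\mathcal S_j)\cdot\sigma_vP(v\in\mathcal S_{j+1})}.$$
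Sum over $(v,u)$ and apply Cauchy–Schwarz, using $\Lambda\sigma_v\le\mu_v$ when $j=1$.

For the second inequality with $j\ge2$, note that $X_j\ge\sum_v\Lambda\sigma_vI(v\in\mathcal S_j)$. This is a sum of independent terms in $[0,\Lambda]$ with mean $M_j$, so Chebyshev's inequality applies. For $j=1$, each stratum has a level with $\mu_{vu}\ge\mu_v/r$, and so
$$P(v\notin\mathcal S_1)\le2(r-1)e^{-\mu_v/\Lambda}+2e^{-\delta\mu_v/r}.$$
Thus $\mu_vP(v\notin\mathcal S_1)\le C\Lambda$ and $\mathrm{Var}\,X_1\le C\Lambda M_1$. Chebyshev's inequality applies again.

For the last inequality, the strata with $\mu_v\ge n'/(2K)$ carry at least half of $\sum_v\mu_v=n'$. For each of them, $\sigma_v\ge c\min(1,\lambda)$ and $q_{v1}\ge c\min(1,\lambda)^2$. $\square$

Let $j$ be the first index with $M_{j+1}\le(\rho\Lambda)^2M_j$. It exists because $M_{r+1}=0$. Result 4 gives $EX_j^-\le C\rho M_j$. Since $\rho\Lambda\le1$, Result 4 and (7) also give
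$$M_j\ge M_1(\rho\Lambda)^{2r-2}\ge c\rho^{-2}.$$
Apply Result 3 on the event $X_j\ge M_j/2$, and bound the error by 4 elsewhere. Then
$$E|\beta_n-\beta|\le C\Big(\frac{EX_j^-}{M_j}+M_j^{-1/2}+\frac\Lambda{M_j}\Big)\le C(\rho+\Lambda\rho^2)\le C\rho .$$
This proves Theorem 2. $\square$

# 5 Generalization and conclusion

## 5.1 Continuous U.

Let $W=(V,U)\in[0,1]^d\times[0,1]^{d'}$, with $d\ge0$ and $d'\ge1$, and put $d_*=d+d'$. The class $\mathcal C'$ is defined by positivity and the following conditions: the density of $W$ is at most $\bar f$, where $\bar f>1$; the functions $\theta$ and $\Pi$ are Hölder in $W$ with exponent $s\le1$ and constant $C_0$; and $E(\tau(W)\mid V)=\beta$ is constant.

**Theorem 3** *We have $R_n(\mathcal C')=n^{-\min(1/2,\,2s/d_*)+o(1)}$. This rate is attained by an estimator of $E\tau(W)$ whose error bound does not use model (1).*

**Proof.** For the lower bound we may assume $s<d_*/4$. Fix any $r\ge2$ and repeat Section 3.1 in dimension $d_*$, now with $1/h$ a multiple of $r$. Let a stratum be a run of $r$ consecutive cells in the last coordinate of $U$, and let those cells play the role of the $r$ levels. There are $K=h^{-d_*}/r$ strata, and we put $\lambda=n/K$.

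The inner cubes of a run have the same projection on $V$, so (2) implies (1). The rest of the argument is unchanged and gives
$$R_n(\mathcal C')\ge c_r\,n^{-2s(r+1)/(4s+rd_*)}.$$
As $r\to\infty$, the exponent tends to $2s/d_*$.

For the upper bound we may assume $2s\le d_*$. There is a map from $[0,1]$ onto $[0,1]^{d_*}$ that is Hölder of order $1/d_*$ (Milne (1980)). Order the $W_i$ by their smallest preimages. Cut them into consecutive groups of between $M$ and $2M$ points, where $M=\lceil\delta^{-1}\log n\rceil$. The group diameters $\ell_k$ satisfy $\sum_k\ell_k^{d_*}\le C$, so Jensen's inequality gives
$$\frac Mn\sum_k\ell_k^{2s}\le C(M/n)^{2s/d_*}.\tag{8}$$
Average the within-group differences of arm means, weighting by group size and taking an empty mean to be zero.

Condition on all the $W_i$. In group $k$, the mean of arm $a$ has expectation $\sum_ic_i\theta(a,W_i)$, where $c_i=E\{I(A_i=a)/T\}$, $T$ is the size of the arm, and $0/0=0$. We have $1-1/n\le\sum_ic_i\le1$. If $T_{-il}$ omits observations $i$ and $l$, then
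$$|c_i-c_l|=|\Pi(a\mid W_i)-\Pi(a\mid W_l)|\;E\frac1{1+T_{-il}}\le\frac{C\ell_k^s}M .$$
The arm mean therefore has bias $O(\ell_k^{2s}+1/n)$ for the group average of $\theta(a,W_i)$. Its variance is $O(1/M+\ell_k^{2s})$.

The groups are conditionally independent, and $n^{-1}\sum_i\tau(W_i)$ has variance $O(1/n)$. By (8), the expected error is at most $C\{n^{-1/2}+(\log n/n)^{2s/d_*}\}$. $\square$

For $d=0$ the model is vacuous, and we recover the limiting rough-density exponent of Robins et al. (2008). Likewise, the exponent for $E\tau(W)$ in the setting of Theorem 1, with (1) dropped, is $\min(1/2,2s/d)$. For the lower bound, append an independent uniform $U$ with $r$ levels. For the upper bound, apply the estimator above within each level.

## 5.2 Conclusion

Root-$n$ theory treats the $W$-adjusted and $V$-adjusted models in nearly the same way, but their minimax behavior differs. A model for $\tau(W)$ allows the analyst to reweight the covariates freely, and so to use only the observations that have close matches. Model (1) allows reweighting in $V$ only. A matched set must then represent the conditional law of $U$, and each further level of $U$ lowers the exponent. With continuous $U$ the gain over the nonparametric exponent disappears.

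Our results leave some cases open. Theorems 1 and 3 assume a common smoothness $s\le1$, and their least favorable densities vanish on part of the cube, so they give no lower bound for densities bounded away from zero. When $K$ exceeds $\sqrt n$ or $n$ by a subpolynomial factor, Theorem 2 and monotonicity in $K$ determine the minimax error only up to a factor $n^{o(1)}$.
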